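# Deep ReLU expression for nondivergence form elliptic multiscale problems and polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the solution of a linear, uniformly elliptic equation has a small deep ReLU neural network (DNN) approximation in $H^1$ whenever its data are small DNNs. We consider equations in nondivergence form on the unit cube, in a fixed dimension $d\ge3$ and with a fixed, sufficiently large ellipticity ratio. Weights are at most exponential in the network size. We prove that three statements are equivalent:

- data of size $M$ always admit approximate solutions of accuracy $\delta$ and size $\mathrm{poly}(M+|\log\delta|)$;
- they always admit approximate solutions of size $\mathrm{poly}(M)$ with some fixed relative gradient error below one;
- $\mathrm{PSPACE}\subset\mathrm{P/poly}$.

The proof rests on an unconditional result: laminates with a short description can reproduce, by reiterated homogenization, diagonal coefficients that take polynomial space to compute.

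## 1. Introduction

A deep ReLU network of size $O(|\log\varepsilon|)$ can oscillate on the length scale $\varepsilon$. This makes DNNs attractive for elliptic problems with multiple scales, where meshes that resolve the gradient of the solution are prohibitively large. The basic question is whether a short description of the medium implies a short description of the solution, in a norm that sees the fine scales.

Hoang and Schwab [14] obtained two kinds of positive results for divergence form equations. For locally periodic two-scale coefficients, they approximate the gradient in $L^2$ with error $O(\delta+\varepsilon^{1/2})$, by DNNs whose size grows logarithmically in $1/\varepsilon$. In one dimension they dispense with periodicity and scale separation: if the data have DNN approximations of size polylogarithmic in $1/\delta$, then so does $u'$ [14, Thm. 5.2]. They point to problems with more scales and expect such results to hold much more generally [14, Secs. 5.2, 5.3].

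We settle the question for uniformly elliptic equations in nondivergence form, with $d\ge3$ and large ellipticity ratio, by showing that it is equivalent to an inclusion of complexity classes which is believed to be false.

**1.1. Previous Results.** Bounds on solution networks in terms of the complexity of the data are proved in [7, 12, 18]. They address the dependence on the dimension and use additional structure of the operator or the data. Multiscale methods for nondivergence form equations are developed in [10] under a Cordes-type condition.

On the negative side, solving Poisson's equation to exponentially small error is tied to the counting class #P [16]. Feischl, Gräßle and Zehetgruber [9] show that numerical tasks with DNN input are hard, including the solution of Poisson's equation. These are results on algorithms, and they do not obstruct the existence of small approximants at fixed accuracy. For Poisson's equation with bounded forcing, such approximants exist by $H^2$ regularity.

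Two constructions from elliptic theory are closest to ours. Nadirashvili [19] and Safonov [21] showed that, for $d\ge3$, different approximations of one measurable coefficient can have different limiting solutions. We use an instability of this kind to store and process bits. Le, Sun and Tran [17] disproved the interior $W^{1,1}$ estimate in three dimensions. Our Lemma 4.5 and its iteration are a variant of their construction.

**1.2. Contributions.** The main result is Theorem 4.1, the equivalence stated in the abstract. Unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$, which would collapse the polynomial hierarchy [15], DNNs of polynomial size are in the worst case asymptotically no better than the zero function. The hard problems are linear and have no lower order terms. Their coefficients are diagonal and Lipschitz, with a fixed ellipticity ratio, and $\|f\|_{L^\infty}$ and $\|\nabla u\|_{L^2}$ are both of order one. By the converse implication, the complexity assumption cannot be removed without proving it.

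The main step is Theorem 4.2, which is unconditional. It starts from a solution of an equation whose diagonal coefficient is computable in polynomial space, under exponential derivative bounds and a normalization near the boundary. It reproduces this solution, with exponentially small error in $W^{1,\infty}$, by an equation whose coefficient is a DNN of polynomial size.

We make no claim about divergence form equations; see Section 5.3.

**1.3. Structure of this paper.** Section 2 states the model problem and proves a homogenization estimate that is explicit in the number of scales. Section 3 collects facts on DNNs and Boolean circuits. Section 4 contains the main results and their proofs. Section 5 discusses the hypotheses.

We write $\mathrm{poly}(n)$ for a quantity bounded by a polynomial in $n$, and $|\cdot|$ for the Euclidean or Frobenius norm. Constants $C$ depend only on the dimension and on the ellipticity bounds in force.

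## 2. Multiscale Model Elliptic Homogenization Problem

Let $\mathrm D=(0,1)^d$ and $\mathrm D_r=\{x\in\mathrm D:\operatorname{dist}(x,\partial\mathrm D)>r\}$. Except in Section 5, $d\ge3$. Let $\mathcal E_\Lambda$ be the set of symmetric matrices with spectrum in $[\Lambda^{-1},\Lambda]$, and $\mathcal E_\Lambda^{\rm diag}$ its diagonal members. Put $E_i=e_i\otimes e_i$ and $[A]=A/A_{11}$. We consider

$$-a:\nabla^2u=f\quad\text{in }\mathrm D,\qquad u=0\quad\text{on }\partial\mathrm D. \tag{2.1}$$

For Lipschitz $a:\overline{\mathrm D}\to\mathcal E_\Lambda$ and $f$, there is a unique solution $u\in C^2(\mathrm D)\cap C(\overline{\mathrm D})$ [11, Thm. 6.13]. If $|f|\le1$ and $K\ge2$ bounds both Lipschitz constants, then

$$|u(x)|\le\Lambda\operatorname{dist}(x,\partial\mathrm D),\qquad \|\nabla u\|_{L^\infty(\mathrm D)}\le CK,\qquad \|u\|_{C^{2,1/2}(\mathrm D_r)}\le C(K/r)^3. \tag{2.2}$$

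The first bound follows from the barriers $\frac\Lambda2x_i(1-x_i)$. The others follow from the interior Schauder estimate on the ball of radius $\operatorname{dist}(x,\partial\mathrm D)/K$ about $x$. In particular $u\in H^1_0(\mathrm D)$.

Fix the harmonic polynomial

$$p(x)=x_1^2-\tfrac12(x_2^2+x_3^2).$$

For $f=a:\nabla^2p$, equation (2.1) reads $a:\nabla^2(p+u)=0$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. A field $A:\overline{\mathrm D}\times\mathbb T^m\to\mathcal E_\Lambda^{\rm diag}$, $m\ge1$, defines the multiscale coefficient

$$a^\varepsilon(x)=A(z_m(x)),\qquad z_k(x)=\big(x,\ x_{i(1)}/\varepsilon,\ \dots,\ x_{i(k)}/\varepsilon^k\big). \tag{2.3}$$

The cell problems are one-dimensional, so reiterated homogenization [3] is explicit. Set $A^{(m)}=A$ and, with $i=i(k)$,

$$A^{(k-1)}(z)=\Big(\int_{\mathbb T}\frac{dy}{A^{(k)}_{ii}(z,y)}\Big)^{-1}\int_{\mathbb T}\frac{A^{(k)}(z,y)}{A^{(k)}_{ii}(z,y)}\,dy. \tag{2.4}$$

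These are convex combinations, so they stay in $\mathcal E^{\rm diag}_\Lambda$. For two measurable fields,

$$|A^{(k-1)}(z)-\hat A^{(k-1)}(z')|\le C\int_{\mathbb T}|A^{(k)}(z,y)-\hat A^{(k)}(z',y)|\,dy. \tag{2.5}$$

Write $a^{(k)}(x)=A^{(k)}(z_k(x))$ and $r_k=\varepsilon^{k+7/8}$.

We say that a matrix $P$ *touches* $U$ at $(x,r)$ if $\overline B_r(x)$ lies in the domain of $U$ and, for some quadratic polynomial $\pi$ with Hessian $P$, the maximum of $U-\pi$ over $\overline B_r(x)$ is attained at $x$. Then $P$ also touches $U$ at $(x,r')$ for $r'<r$. The next lemma uses perturbed test functions [8] at a finite scale, as in [6].

**Lemma 2.1.** *Let all $A^{(k)}$ be $L$-Lipschitz, where $L\ge1$ and $CL\varepsilon^{1/4}\le1$. Let $U\in C^2(\mathrm D)$ satisfy $a^\varepsilon:\nabla^2U=0$. If $0\le k\le m$ and $P$ touches $U$ at $(x,r_k)$, then*

$$a^{(k)}(x):P\ge-C^{m-k}L\varepsilon^{1/4}|P|.$$

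*Proof.* For $k=m$ we have $P\ge\nabla^2U(x)$, so $a^{(m)}(x):P\ge0$, whatever the radius. We pass from $k$ to $k-1$.

Let $P$ touch $U$ at $(x,r)$ with polynomial $\pi$, where $r=r_{k-1}$. We may assume $|P|=1$. Put $h=\varepsilon^k$, $i=i(k)$, $z=z_{k-1}(x)$ and

$$g(y)=\frac{(A^{(k-1)}(z)-A^{(k)}(z,y)):P}{A^{(k)}_{ii}(z,y)}.$$

By (2.4), $g$ has mean zero. Also $|g|\le C$, and $G=CL$ bounds both $|g|$ and its Lipschitz constant. Hence there is a periodic $w$ with $w''=g$ and $|w|\le G$. Set

$$\mu=9G\varepsilon^{1/4}=9Gh^2/r^2,\qquad \varphi(\xi)=\pi(\xi)+\mu|\xi-x|^2+h^2w(\xi_i/h).$$

Let $x'$ maximize $U-\varphi$ over $\overline B_r(x)$. Comparison with the value at $x$ gives $\mu|x'-x|^2\le2Gh^2$, so $|x'-x|<r/2$.

The Hessian of $\varphi$ is $G/h$-Lipschitz, and $Gr_k/h\le\mu$. On $\overline B_{r_k}(x')$, therefore, $\varphi$ is at most its quadratic Taylor polynomial at $x'$ plus $\mu|\xi-x'|^2$. Thus

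$$P'=P+g(y')E_i+4\mu I,\qquad y'=x_i'/h,$$

touches $U$ at $(x',r_k)$, and $|P'|\le C$. Since $|z_{k-1}(x')-z|\le C\varepsilon^{7/8}$,

$$a^{(k)}(x'):P'\le A^{(k)}(z,y'):(P+g(y')E_i)+CL\varepsilon^{1/4}=a^{(k-1)}(x):P+CL\varepsilon^{1/4}.$$

The induction hypothesis bounds the left side from below, and the claim follows. □

Gradient estimates will come from the compactness method of Avellaneda and Lin [1]. For balls with a fixed centre, put

$$e(R)=R^{-1}\min_{\ell\text{ affine}}\|U-\ell\|_{L^\infty(B_R)}.$$

**Lemma 2.2.** *There are $\theta,\eta\in(0,1/2)$, depending only on $d$ and $\Lambda$, with the following property. Let $U\in C^2(\overline B_R)$ solve $a:\nabla^2U=0$, with $a$ valued in $\mathcal E_\Lambda$. Suppose there is $\bar a\in\mathcal E_{\Lambda^2}$ such that $\bar a:P\ge-\eta|P|$ whenever $P$ touches $U$ or $-U$ at some $(x,\eta R)$. Then $e(\theta R)\le\theta^{1/2}e(R)$.*

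*Proof.* Choose $\theta$ such that, for all $\bar a\in\mathcal E_{\Lambda^2}$, every solution of $\bar a:\nabla^2v=0$ with $|v|\le1$ in $B_1$ is within $\theta^{3/2}/2$ of an affine function on $B_\theta$.

Suppose there are counterexamples $U_j,\bar a_j$ with $\eta_j\to0$. After rescaling and subtracting affine functions, $R=1$ and $\|U_j\|_{L^\infty(B_1)}=e(1)=1$. By the Krylov–Safonov estimate [11, Cor. 9.24], along a subsequence $U_j\to v$ locally uniformly and $\bar a_j\to\bar a$.

Let $\pi$ be quadratic, and let $v-\pi$ have a strict local maximum at $x$. Then $\nabla^2\pi$ touches $U_j$ at $(x_j,\eta_j)$ for large $j$, with $x_j\to x$. Hence $\bar a:\nabla^2\pi\ge0$. The same argument applies to $-v$. So $v$ is a viscosity solution, and therefore a classical solution, of $\bar a:\nabla^2v=0$. For large $j$ this contradicts the choice of $\theta$. □

**Proposition 2.3.** *There is $C_*=C_*(d,\Lambda)$ such that the following holds for $K,L\ge1$. Let $a^*:\overline{\mathrm D}\to\mathcal E_\Lambda^{\rm diag}$ be $K$-Lipschitz, and let*

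$$\|u^*\|_{C^3(\overline{\mathrm D})}\le K,\qquad u^*=0\text{ outside }\mathrm D_{1/4},\qquad a^*:\nabla^2(p+u^*)=0.$$

*Let $A$ be $L$-Lipschitz, with $A(x,\cdot)=I$ for $x\notin\mathrm D_{1/8}$. Assume that*

$$\big|[A^{(0)}]-[a^*]\big|\le\zeta\ \text{ on }\overline{\mathrm D},\qquad C_*^mL\varepsilon^{1/8}\le\zeta\le(C_*K)^{-2}.$$

*Then the solution of (2.1) with $a=a^\varepsilon$ and $f=a^\varepsilon:\nabla^2p$ satisfies*

$$\|u-u^*\|_{W^{1,\infty}(\mathrm D)}\le C_*K\zeta^{1/2}.$$

*Proof.* Put $U=p+u$ and $U^*=p+u^*$. By (2.5), all $A^{(k)}$ are $C^mL$-Lipschitz. For large $C_*$, Lemma 2.1 gives

$$[a^{(k)}(x)]:P\ge-\zeta|P|\quad\text{whenever $P$ touches $\pm U$ at }(x,r_k). \tag{2.6}$$

Also, $[a^{(k)}]$ oscillates by at most $\zeta$ on balls of radius $\varepsilon^{k+1/8}$.

*Step 1: values.* Let $\beta=C_1K\zeta$. Suppose that $U-U^*+\beta|\cdot|^2$ attains its maximum over $\overline{\mathrm D}$ at $x\in\mathrm D_{r_0}$. Then

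$$P=\nabla^2U^*(x)+(CKr_0-2\beta)I$$

touches $U$ at $(x,r_0)$. Since $r_0\le\zeta$, for large $C_1$ we get

$$-\beta\ge[a^*(x)]:P\ge-2\zeta|P|\ge-C\zeta(K+\beta).$$

This is impossible if $C_1$ and $C_*$ are large. The maximum is therefore attained within distance $r_0$ of $\partial\mathrm D$, where $u^*=0$ and $|u|\le Cr_0$. Arguing likewise with $-U$, we obtain

$$\|u-u^*\|_{L^\infty(\mathrm D)}\le CK\zeta. \tag{2.7}$$

*Step 2: gradients near the boundary.* In $\mathrm D\setminus\overline{\mathrm D}_{1/8}$, $u$ is harmonic and $u^*=0$. Odd reflection in the faces and (2.7) give $|\nabla u|\le CK\zeta$ outside $\mathrm D_{1/16}$.

*Step 3: interior gradients.* Fix $x\in\mathrm D_{1/16}$ and consider balls about $x$ with radii $R_j=\theta^j\zeta^{1/2}$. By (2.7) and Taylor's formula, $e(R_0)\le CK\zeta^{1/2}$. Lemma 2.2 applies at the following radii, which we call good:

- $r_0/\eta\le R\le R_0$, with $\bar a=[a^*(x)]$, by (2.6) and $2\zeta+CK\zeta^{1/2}\le\eta$;
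- $r_k/\eta\le R\le\varepsilon^{k+1/8}$ for $1\le k<m$, with $\bar a=[a^{(k)}(x)]$, by (2.6);
- $R\le\varepsilon^{m+1/8}$, with $\bar a=[a^\varepsilon(x)]$, by the equation itself.

At any other radius we use the trivial bound $e(\theta R)\le\theta^{-1}e(R)$. Those radii lie in the intervals $(\varepsilon^{k+1/8},\varepsilon^{k-1/8}/\eta)$, $1\le k\le m$.

Let $T=\log\varepsilon/\log\theta$. Each of these intervals contains at most $T/4+C$ of the $R_j$. Each is immediately preceded by at least $3T/4-C$ good ones; for $k=1$ this uses $R_0\ge\varepsilon^{1/8}$. If $C_*$ is large, so is $T$, and at least $7j/10$ of the first $j$ radii are good. Hence

$$e(R_j)\le\theta^{j/20}e(R_0).$$

The slopes of the best affine approximations on $B_{R_j}(x)$ converge to $\nabla U(x)$. Consecutive slopes differ by at most $Ce(R_j)$, and the first is within $CK\zeta^{1/2}$ of $\nabla U^*(x)$. Summation completes the proof. □

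## 3. Deep ReLU neural networks

A DNN is an alternating composition of affine maps and the componentwise activation $\sigma(t)=\max\{t,0\}$. It has *size at most $M$* if it has at most $M$ layers and at most $M$ nonzero weights and biases, each a real number of modulus at most $2^M$. Sums, compositions, maxima and minima of DNNs are again DNNs, with polynomial overhead. On $[0,2^N]$, the function $\operatorname{dist}(t,\mathbb Z)$ is a DNN of size $O(N)$ [25].

PSPACE is the class of languages decidable in polynomial space, and P/poly is the class of languages with Boolean circuits of polynomial size. A family of real quantities is *computable in polynomial space* if it can be evaluated with error $2^{-N}$ in space polynomial in $N$ and the input length. Points are given as dyadic vectors, and sequence indices $n$ in unary.

**Lemma 3.1.** *A DNN of size $M$ is $2^{\mathrm{poly}(M)}$-Lipschitz. Rounding its weights and its input to $\mathrm{poly}(M+N)$ digits changes its values on $\overline{\mathrm D}$ by at most $2^{-N}$. It can thus be evaluated to this accuracy by a circuit of size $\mathrm{poly}(M+N)$.*

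*Proof.* Each layer enlarges magnitudes and errors by a factor $2^{O(M)}$. Arithmetic on numbers of polynomial length has circuits of polynomial size. □

For the reverse direction we use bit extraction [2], with a cutoff that makes the emulation exact.

**Lemma 3.2.** *Let $\tau=2^{-N}$, and let the DNN $\chi:\mathbb R^l\to[0,1]$ vanish outside $[\tau,1-\tau]^l$. Let a circuit compute $F:\{0,\dots,2^N-1\}^l\to\{0,1\}$. Then*

$$\xi\mapsto\sum_\nu F(\nu)\chi(\xi-\nu)$$

*agrees on $[0,2^N]^l$ with a DNN of size polynomial in $l$, $N$ and the sizes of $\chi$ and of the circuit.*

*Proof.* Let $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. If $\operatorname{dist}(t,\mathbb Z)\ge\tau/2$, the leading binary digit of $\lfloor t\rfloor$ is $\operatorname{clip}(\frac12+(t-2^{N-1})/\tau)$. Subtract its contribution and repeat. Then emulate the circuit with $\min$, $\max$ and $1-t$. This gives DNNs $\tilde\nu$ and $\tilde F\ge0$ that equal $\lfloor\xi\rfloor$ and $F(\lfloor\xi\rfloor)$ whenever $\varrho(\xi):=\min_k\operatorname{dist}(\xi_k,\mathbb Z)\ge\tau/2$. The required DNN is

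$$\min\big\{\operatorname{clip}(2\varrho(\xi)/\tau-1),\ \tilde F(\xi),\ \chi(\xi-\tilde\nu(\xi))\big\}.$$

If $\varrho<\tau/2$, both it and the sum vanish. Otherwise the digits are correct, and the first entry equals one wherever the third is positive. □

We also use the worst-case to average-case reduction of Sudan, Trevisan and Vadhan [24]; see also [26]. It is obtained by encoding the truth tables of a PSPACE-complete language with a Reed–Muller code concatenated with a Hadamard code.

**Lemma 3.3** ([24, 26])**.** *There are functions $\omega_n:\{0,\dots,2^n-1\}\to\{-1,1\}$, computable in polynomial space, with the following property. If circuits of size $\mathrm{poly}(n)$ agree with $\omega_n$ on a fraction at least $\frac12+\frac1n$ of the inputs for all large $n$, then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

## 4. DNN expression rates for multiscale elliptic equations

For $M\ge2$, let $\mathcal D(M,\Lambda)$ be the set of pairs of DNNs $a:\overline{\mathrm D}\to\mathcal E_\Lambda$ and $f:\overline{\mathrm D}\to[-1,1]$ of size at most $M$. The corresponding solution of (2.1) is denoted by $u$.

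**Theorem 4.1.** *Let $d\ge3$. There is $\Lambda_0=\Lambda_0(d)$ such that, for each fixed $\Lambda\ge\Lambda_0$, the following are equivalent.*

*(a) $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

*(b) There is $c>0$ such that, for all $M$, all $(a,f)\in\mathcal D(M,\Lambda)$ and all $0<\delta\le1/2$, some DNN $\tilde u$ of size at most $(M+|\log\delta|)^c$ satisfies*
$$\|u-\tilde u\|_{H^1(\mathrm D)}\le\delta.$$

*(c) There are $c>0$ and $\delta<1$ such that, for all $M$ and all $(a,f)\in\mathcal D(M,\Lambda)$ with $a$ diagonal and $\|\nabla u\|_{L^2(\mathrm D)}=1$, some DNN $\tilde u$ of size at most $M^c$ satisfies*
$$\|\nabla u-\nabla\tilde u\|_{L^2(\mathrm D)}\le\delta.$$

Clearly (b) implies (c). The implication from (c) to (a) uses the following result.

**Theorem 4.2.** *For $d\ge3$ and $\Lambda_1\ge1$ there is $\Lambda=\Lambda(d,\Lambda_1)$ with the following property. Let $a_n^*:\overline{\mathrm D}\to\mathcal E_{\Lambda_1}^{\rm diag}$ be computable in polynomial space, and let $u_n^*\in C^3(\overline{\mathrm D})$ satisfy*

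$$a_n^*:\nabla^2(p+u_n^*)=0,\qquad \operatorname{Lip}(a_n^*)+\|u_n^*\|_{C^3(\overline{\mathrm D})}\le2^{\mathrm{poly}(n)}.$$

*Assume that $a_n^*=I$ and $u_n^*=0$ outside $\mathrm D_{1/4}$. Then there are DNNs $a_n:\overline{\mathrm D}\to\mathcal E_\Lambda^{\rm diag}$ of size $\mathrm{poly}(n)$ and of the form (2.3) such that the solutions $u_n$ of (2.1) with data $(a_n,\,a_n:\nabla^2p)$ satisfy*

$$\|u_n-u_n^*\|_{W^{1,\infty}(\mathrm D)}\le2^{-n}.$$

### 4.1. Computing with laminates

A *laminate* is a finite rooted tree. Each leaf carries a positive diagonal matrix, which is its value. Each inner node carries a direction $i$ and positive rational volume fractions $\vartheta_l$ with sum one. If its children have values $V^l$, its value is

$$\sum_l\vartheta_l\,V^l/V^l_{ii}.$$

Up to a positive factor, this is (2.4) for a piecewise constant field. Positive factors have no effect at the next level, so we identify proportional values.

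Laminating $V$ with a rational matrix $B$ in direction $i$, with fractions $1/(1+B_{ii})$ and $B_{ii}/(1+B_{ii})$, performs the operation

$$V\mapsto V+V_{ii}B. \tag{4.1}$$

Let $S(s)=\operatorname{diag}(1,s,\dots,s)$. Laminating such matrices in direction $1$ averages the parameters $s$. Call $\Phi:(0,\infty)\to(0,\infty)$ *realizable* if some laminate, whose leaves carry $S(s)$ or fixed rational matrices, has value $S(\Phi(s))$ for every $s>0$. Realizable functions are rational, with rational coefficients, and are closed under composition.

**Lemma 4.3.** *The functions $s^2$ and $\frac12+\frac{s}{1+s}$ are limits of realizable functions in $C^1_{\rm loc}(0,\infty)$.*

*Proof.* Let $t>0$ be rational. For $j\in\{2,\dots,d\}$, let $j'$ be its cyclic successor in this set. Then $j'\ne j$ because $d\ge3$. By (4.1) we can form

$$X=S(s)+t^{-1}E_1+tI,\qquad Y=S(s)+t^{-1}E_{j'}+tI,\qquad Z=Y+Y_{jj}(t^{-2}E_j+tI).$$

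As $t\to0$,

$$tX/X_{j'j'}\to s^{-1}E_1,\qquad tZ/Z_{j'j'}\to sE_j.$$

Laminate $X$ and $Z$ in direction $j'$, with fractions $1/d$ and $(d-1)/d$. The result $V^j$ satisfies

$$[V^j]\to E_1+(d-1)s^2E_j.$$

Now laminate $V^2,\dots,V^d$ in direction $1$ with equal fractions. For each $t$, the value is invariant under the cyclic permutation of $2,\dots,d$. It therefore equals $S(\Phi_t(s))$, and $\Phi_t(s)\to s^2$.

For the second function, form

$$X'=X+t^{-1}X_{22}I,\qquad X''=X'+X'_{11}\big(\tfrac12(I-E_1)+tI\big).$$

The last $d-1$ diagonal entries of $X''$ are equal. Since $tX'\to E_1+sI$, we have $[X'']\to S(\frac12+\frac s{1+s})$.

In both cases the result is a rational function of $(s,t)$ that is regular at $t=0$, $s>0$. So the derivatives converge as well. □

We use Lemma 4.3 to build a majority gate that restores its signal, in the manner of von Neumann [20]. Put

$$\mathcal J_0=[\tfrac5{12},\tfrac7{12}]\subset\mathcal H_0=[\tfrac5{12},\tfrac{11}{12}],\qquad \mathcal J_1=[\tfrac{17}{12},\tfrac{19}{12}]\subset\mathcal H_1=[\tfrac{13}{12},\tfrac{19}{12}].$$

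On $\mathcal H_b$, the function $\frac12+s^{128}/(1+s^{128})$ is within $10^{-4}$ of $b+\frac12$, and its derivative lies in $(0,1/10)$. By Lemma 4.3 we can fix a realizable $\Phi$ with

$$\Phi(\mathcal H_b)\subset\mathcal J_b,\qquad |\Phi'|\le\tfrac12\ \text{ on }\mathcal H_b,\qquad b=0,1.$$

Let $T_b\in\mathcal J_b$ be its fixed point in $\mathcal H_b$. Checking endpoints shows that

$$s_l\in\mathcal J_{b_l}\ (l=1,2,3)\quad\Longrightarrow\quad\Phi\Big(\frac{s_1+s_2+s_3}3\Big)\in\mathcal J_{\operatorname{maj}(b_1,b_2,b_3)}. \tag{4.2}$$

The *type* of a node is its matrix, or its direction and fractions. A family of laminates indexed by strings is *succinct* if the depths are polynomial in the length of the index, and the type of a node can be computed in polynomial time from the index and the path to that node.

**Lemma 4.4.** *There is a finite list of types, depending only on $d$ and $\Lambda_1$, with the following property. Let $w\mapsto B_w\in\mathcal E^{\rm diag}_{\Lambda_1}$ be computable in polynomial space. Then there is a succinct family of laminates with these types, indexed by $(w,1^N)$, whose values $V$ satisfy $|[V]-[B_w]|\le2^{-N}$.*

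*Proof.* Let $N'=N+C$, with $C$ a large integer.

*Step 1: bits.* An instance of a predicate in PSPACE can be converted in polynomial time into a prenex quantified Boolean formula with the same truth value $b$ [23]. We build a laminate by recursion on the quantifiers.

When all variables have been assigned, take the leaf $S(3/2)$ if the formula is true and $S(1/2)$ otherwise. For a quantifier, take the laminates for the two values of its variable, together with the leaf $S(3/2)$ for $\exists$ or $S(1/2)$ for $\forall$. Laminate these three in direction $1$ with equal fractions, and apply $\Phi$.

By (4.2), the final value is $S(s)$ with $s\in\mathcal J_b$. After $N'$ further applications of $\Phi$, we have $|s-T_b|\le2^{-N'}$.

*Step 2: numbers.* Let $\nu\in\{0,\dots,2^{N'}\}$ be computable in polynomial space. Apply Step 1 to the predicates "$l<\nu$", $0\le l<2^{N'}$. Join the results by a binary tree of depth $N'$, with direction $1$ and equal fractions. The value is $S(s)$, where

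$$\big|s-\big(T_0+(T_1-T_0)\nu2^{-N'}\big)\big|\le2^{-N'}. \tag{4.3}$$

*Step 3: matrices.* Fix an integer $\kappa\ge2\Lambda_1^2$. Since $T_0<1<T_1$, approximating a high power $s^{2^k}$ gives a realizable $\Theta$ with $\Theta([T_0,T_1])\supset[1/(d\kappa^2),1]$.

Suppose that laminates with values $S(s_j)$, $2\le j\le d$, are given. Apply $\Theta$ to the $j$-th, and then exchange the coordinates $1$ and $j$ throughout it. Its value becomes $I+(1/\Theta(s_j)-1)E_j$. Laminate these $d-1$ values in direction $1$ with equal fractions. Finally apply (4.1) with $i=1$ and $B=I+(\kappa-2)E_1$. The result $V$ satisfies

$$[V]_{jj}=\Gamma(s_j),\qquad\Gamma(s)=\frac1\kappa\Big(2+\frac{1/\Theta(s)-1}{d-1}\Big).$$

The fixed rational function $\Gamma$ is Lipschitz on $[1/3,2]$, and

$$\Gamma([T_0,T_1])\supset[2/\kappa,\kappa]\supset[\Lambda_1^{-2},\Lambda_1^2].$$

Hence there are integers $\nu_j$ for which (4.3) yields $|[V]-[B_w]|\le2^{-N}$. Exhaustive search finds them in polynomial space, with $T_0,T_1$ approximated by iterating $\Phi$. So Step 2 supplies the required laminates.

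Only finitely many types occur, and they do not depend on the map $w\mapsto B_w$. A path from the root passes through polynomially many copies of fixed finite trees. It specifies $j$, then $l$, and then truth values for the variables of a formula that is constructed in polynomial time from $(w,1^N,j,l)$. To determine a type one has at most to evaluate the quantifier-free part of this formula. The family is therefore succinct. □

*Proof of Theorem 4.2.* Choose $\Lambda\ge\Lambda_1$ such that $\mathcal E_\Lambda$ contains the matrices in the list of Lemma 4.4. Let $K=2^{\mathrm{poly}(n)}$ be the bound in the theorem, and put $\zeta=(2^nC_*K)^{-2}$. We shall choose negative powers of two $h,\tau,\varepsilon$, in this order, each with logarithm polynomially bounded in $n$.

Let $h=2^{-N}\le1/16$. For $w\in\mathbb Z^d$ with $hw\in\mathrm D_{1/4}$, let $\mathcal T_w$ be the laminate of Lemma 4.4 for the matrix $a_n^*(hw)$ and accuracy $h$. For all other $w$, let $\mathcal T_w$ be the single leaf $I$.

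Let $q$ be a common denominator of the fractions in the list. By repeating children, we arrange that each inner node has $q$ children with equal fractions. By inserting nodes with identical children, we arrange that inner nodes at depth $k-1$ have direction $i(k)$. Neither change affects the values or succinctness. Choose $m=\mathrm{poly}(n)$ such that all depths are at most $m-d$.

For $x\in\overline{\mathrm D}$ and $y\in\mathbb R^m$, define $\xi\in\mathbb R^m$ by

$$\xi_k=x_k/h+2\operatorname{dist}(y_k,\mathbb Z)\quad(k\le d),\qquad\xi_k=qy_k\quad(k>d).$$

The first $d$ entries of $\lfloor\xi\rfloor$ form a vector $w$ with $|hw-x|_\infty\le h$. The remaining entries, read modulo $q$, lead to a leaf of $\mathcal T_w$. Let $\hat A(x,y)$ be its matrix. This is $1$-periodic in each $y_k$.

By (2.4), $\hat A^{(d)}(x,y_1,\dots,y_d)$ is proportional to the value of $\mathcal T_w$. So $[\hat A^{(d)}]$ is within $CKh$ of $[a_n^*(x)]$. The same holds for $[\hat A^{(0)}(x)]$, which is a convex combination of these matrices. Choose $h$ with $CKh\le\zeta/2$.

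To remove the jumps, put

$$A=I+\chi(\xi)(\hat A-I),\qquad\chi(\xi)=\min_{k\le m}\operatorname{clip}\big(\operatorname{dist}(\xi_k,\mathbb Z)/\tau-1\big).$$

Then $A$ takes values in $\mathcal E_\Lambda^{\rm diag}$, equals $I$ for $x\notin\mathrm D_{1/8}$, and is Lipschitz with constant $L=C/(h\tau)$.

For every fixed $x$, each $\xi_k$ is uniformly distributed modulo one as $y$ ranges over $\mathbb T^m$. Thus $A(x,\cdot)=\hat A(x,\cdot)$ outside a set of measure $4m\tau$. By (2.5),

$$\big|[A^{(0)}]-[\hat A^{(0)}]\big|\le C^m\tau.$$

Choose $\tau$ with $C^m\tau\le\zeta/2$, and then $\varepsilon$ with $C_*^mL\varepsilon^{1/8}\le\zeta$. For $a_n=a^\varepsilon$, Proposition 2.3 gives the error bound $2^{-n}$.

It remains to bound the size of $a_n$. After the substitution $y_k=x_{i(k)}/\varepsilon^k$, the map $x\mapsto\xi$ is a DNN of size $\mathrm{poly}(n)$ with values in $[0,2^{\mathrm{poly}(n)}]^m$. For each matrix $B$ in the list, succinctness gives a circuit of size $\mathrm{poly}(n)$ that decides from $\lfloor\xi\rfloor$ whether $\hat A=B$. By Lemma 3.2,

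$$a_n=I+\sum_B\chi(\xi)\,\mathbf 1_{\{\hat A=B\}}\,(B-I)$$

is a DNN of size $\mathrm{poly}(n)$. □

### 4.2. Proof that (c) implies (a)

We need solutions that store exponentially many bits in their gradients. Call a function a *saddle* if at every point the diagonal of its Hessian has a positive and a negative entry. The following lemma adapts the three-step amplification of [17, Lemma 3.1]. We give a proof because we need diagonal coefficients and computable functions.

**Lemma 4.5.** *There is a rational $c_0=c_0(d)>0$ such that, for every integer $\lambda\ge1$, there are a piecewise polynomial $\phi_\lambda\in C^3_c(\mathrm D)$ with rational knots and coefficients, and a family $\mathcal Q_\lambda$ of disjoint axis-parallel cubes in $\mathrm D$ with rational vertices, with these properties:*

- *the cubes have side $c_0/\lambda$ and total volume $8^{-d}$;*
- *$p+\phi_\lambda$ is a saddle;*
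- *$\nabla^2(p+\phi_\lambda)=-\lambda^2\nabla^2p$ on each cube.*

*Proof.* Fix a rational $C^3$ spline $\psi$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Suppose a function has a constant diagonal Hessian $H$ on a box with sides $\ell_1,\dots,\ell_d$. Suppose $H_{jj}H_{kk}<0$ and $i\notin\{j,k\}$. Cut the box into slices of thickness $h$ in direction $i$. On the slice with centre $\bar x$, add

$$\frac\beta2(x_i-\bar x_i)^2\,\psi\Big(\frac{x_i-\bar x_i}h\Big)\prod_{l\ne i}\psi\Big(\frac{x_l-\bar x_l}{\ell_l}\Big).$$

The $j$-th and $k$-th diagonal entries of the Hessian keep their signs if

$$C|\beta|h^2<\min\{|H_{jj}|\ell_j^2,\ |H_{kk}|\ell_k^2\}. \tag{4.4}$$

On the box obtained by shrinking the slice by the factor $1/2$ about $\bar x$, the Hessian is $H+\beta E_i$.

Start with $p$ on $\mathrm D$. Perform the following three steps, each on all the boxes produced by the preceding one. Here $\kappa\le1/4$ is a negative power of two.

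| $i$ | $j,k$ | $\beta$ | $h$ | right side of (4.4) |
|---|---|---|---|---|
| 3 | 1, 2 | $\lambda^2+1$ | $\kappa/\lambda$ | $1$ |
| 1 | 2, 3 | $-2\lambda^2-2$ | $\kappa^2/\lambda$ | $\kappa^2/4$ |
| 2 | 1, 3 | $\lambda^2+1$ | $\kappa^3/\lambda$ | $\kappa^4/2$ |

The values of $|\beta|h^2$ are at most $2\kappa^2$, $4\kappa^4$ and $2\kappa^6$. So (4.4) holds for a small $\kappa$ independent of $\lambda$.

The final boxes have total volume $8^{-d}$ and Hessian $-\lambda^2\nabla^2p$. Their first three sides are $\kappa^2/(4\lambda)$, $\kappa^3/(2\lambda)$ and $\kappa/(8\lambda)$, and the others are $1/8$. They can be cut into cubes of side $c_0/\lambda$, where $c_0=\kappa^3/2$. □

*Step 1: amplification.* For a cube $Q=x_Q+r\mathrm D$ and $v\in C^3_c(\mathrm D)$, write $v^Q(x)=r^2v((x-x_Q)/r)$, extended by zero. Fix $\lambda$ with $\gamma:=c_0\lambda8^{-d/2}\ge2$, and define

$$\Psi_0=0,\qquad\Psi_{J+1}=\phi_\lambda-\lambda^2\sum_{Q\in\mathcal Q_\lambda}\Psi_J^Q.$$

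On $Q\in\mathcal Q_\lambda$ we have $\nabla^2(p+\Psi_{J+1})=-\lambda^2\nabla^2(p+\Psi_J^Q)$. Moreover, $\phi_\lambda$ is harmonic on $Q$, so $\nabla\phi_\lambda$ is orthogonal to $\nabla\Psi_J^Q$ in $L^2$. Hence

$$\|\nabla\Psi_{J+1}\|_{L^2}^2=\|\nabla\phi_\lambda\|_{L^2}^2+\gamma^2\|\nabla\Psi_J\|_{L^2}^2,\qquad\|\Psi_J\|_{C^3}\le C^J. \tag{4.5}$$

The function $\phi_1$ serves as a switch. Fix $Q'\in\mathcal Q_1$ and put

$$v_{1}=\Psi_J^{Q'},\qquad v_{-1}=\phi_1-\Psi_J^{Q'}.$$

On $Q'$, the Hessians of $p+v_1$ and $p+v_{-1}$ are negatives of each other.

Let $\mathcal K$ be the compact set of diagonal parts of the Hessians of $p+\phi_1$ and $p+\phi_\lambda$ on $\overline{\mathrm D}$. By induction on $J$, the diagonal part of $\nabla^2(p+v_{\pm1})$ everywhere has the form $tH$, with $H\in\mathcal K$ and $|t|\ge1$.

For an indefinite diagonal matrix $H=H_+-H_-$, split into positive and negative parts, set

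$$\alpha(H)=I+(\operatorname{tr}H)_-\frac{H_+}{|H_+|^2}+(\operatorname{tr}H)_+\frac{H_-}{|H_-|^2}.$$

This map is locally Lipschitz. It satisfies $\alpha(H):H=0$ and $\alpha(tH)=\alpha(H)$ for $t\ne0$, and $\alpha(\nabla^2p)=I$. Choose $\Lambda_1$ with $\alpha(\mathcal K)\subset\mathcal E_{\Lambda_1}^{\rm diag}$. Let $\Lambda_0$ be an integer at least as large as the constant $\Lambda(d,\Lambda_1)$ of Theorem 4.2. It depends only on $d$.

*Step 2: the hard solutions.* Let $r=2^{-n-1}$ and consider the disjoint cubes

$$Q_z=(\tfrac14,\dots,\tfrac14)+zre_1+r\mathrm D\subset\mathrm D_{1/4},\qquad0\le z<2^n.$$

With $\omega_n$ from Lemma 3.3, put

$$u_n^*=\sum_z\big(v_{\omega_n(z)}\big)^{Q_z},\qquad\Xi=\big(\Psi_J^{Q'}\big)^{Q_0},\qquad W=\sum_z\omega_n(z)\,\Xi(\cdot-zre_1).$$

Let $J$ be the least integer with $\|\nabla W\|_{L^2}\ge3\Lambda_0$. By (4.5), $J=O(n)$ and $\|\nabla W\|_{L^2}\le C$. The recursion (4.5) has rational coefficients, so $J$ is computable in time $\mathrm{poly}(n)$. The difference $u_n^*-W$ consists of disjoint copies $\phi_1^{Q_z}$, so its gradient is $O(2^{-n})$.

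Let $a_n^*$ be $\alpha$ applied to the diagonal part of $\nabla^2(p+u_n^*)$. Then $a_n^*:\nabla^2(p+u_n^*)=0$, and

$$\operatorname{Lip}(a_n^*)\le C\|u_n^*\|_{C^3}\le2^{O(n)}.$$

Evaluating $a_n^*$ at a rational point requires at most one value of $\omega_n$ and $J$ steps of the recursion, since at most one cube contributes at each step. So Theorem 4.2 applies. It yields DNNs $a_n$ of size $\mathrm{poly}(n)$ and solutions $u_n$ with

$$\|\nabla(u_n-W)\|_{L^2}=O(2^{-n}).$$

For large $n$, $|a_n:\nabla^2p|\le2\Lambda_0\le\|\nabla u_n\|_{L^2}\le C$. After dividing the forcing by $\|\nabla u_n\|_{L^2}$, we may apply (c). Scaling back gives DNNs $\tilde u$ of size $\mathrm{poly}(n)$ with

$$\|\nabla(W-\tilde u)\|_{L^2(\mathrm D)}\le(\delta+o(1))\|\nabla W\|_{L^2(\mathrm D)}. \tag{4.6}$$

*Step 3: decoding.* Let $\partial_i^h$ be the forward difference quotient with step $h$. Choose $h=2^{-O(n)}\le1/4$ such that $|\partial_i^hW-\partial_iW|\le2^{-n}$. Since $\|\partial_i^hv\|_{L^2(\mathrm D_{1/4})}\le\|\partial_iv\|_{L^2(\mathrm D)}$, (4.6) implies

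$$\sum_i\int_{Q_0}\sum_z\big|\omega_n(z)\partial_i\Xi(x)-\partial_i^h\tilde u(x+zre_1)\big|^2dx\le(\delta^2+o(1))\sum_i\int_{Q_0}2^n|\partial_i\Xi(x)|^2dx.$$

The sum on the right equals $\|\nabla W\|_{L^2}^2\ge1$. Pairs $(i,x)$ with $|\partial_i\Xi(x)|\le2^{-n}$ contribute at most $d4^{-n}$ to it, so they may be discarded on both sides.

Fix $\delta'\in(\delta,1)$, and let $\mathbb E$ denote the mean over $z$. For large $n$ there is then a pair $(i,x)$ with $|\partial_i\Xi(x)|>2^{-n}$ and

$$\mathbb E\,|\omega_n(z)-Y(z)|^2\le\delta'^2,\qquad Y(z)=\frac{\partial_i^h\tilde u(x+zre_1)}{\partial_i\Xi(x)}.$$

Hardwire $i$ and approximations of $x$ and $1/\partial_i\Xi(x)$. By Lemma 3.1, a circuit of size $\mathrm{poly}(n)$ computes $Y$ with error $2^{-n}$. Let $\bar Y$ be its output, truncated to $[-1,1]$. Since $|\omega_n-\bar Y|=1-\omega_n\bar Y$,

$$\mathbb E\,\omega_n\bar Y\ge1-\delta'-2^{-n}.$$

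Finally, $\bar Y=\frac12\int_{-1}^1\operatorname{sign}(\bar Y-t)\,dt$. So for some threshold $t$, the circuit $\operatorname{sign}(\bar Y-t)$ agrees with $\omega_n$ on a fraction at least $\frac12+\frac12(1-\delta'-2^{-n})$ of the inputs. This exceeds $\frac12+\frac1n$ for large $n$, and Lemma 3.3 gives (a). □

### 4.3. Proof that (a) implies (b)

This direction holds for every $\Lambda\ge1$.

**Proposition 4.6.** *Let $(a,f)\in\mathcal D(M,\Lambda)$. Given the weights rounded to $\mathrm{poly}(M+N)$ digits and a point $x\in2^{-N}\mathbb Z^d\cap\overline{\mathrm D}$, one can compute $u(x)$ with error $2^{-N}$ in space $\mathrm{poly}(M+N)$.*

*Proof.* By Lemma 3.1, (2.2) holds with $K=2^{\mathrm{poly}(M)}$. Choose a power of two $r=2^{-\mathrm{poly}(M+N)}$ with $r\le1/K$ and $Cr\le2^{-N}$. Then $\|u\|_{C^{2,1/2}(\mathrm D_{r/2})}\le Cr^{-6}$. Put $\tau=r^{14}$ and $h=\tau^2$.

For $x\in h\mathbb Z^d\cap\mathrm D_r$, choose $\nu_1,\dots,\nu_d\in\mathbb Z^d$ with

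$$\Big|\tau^2\sum_j\nu_j\otimes\nu_j-a(x)\Big|\le C\tau.$$

Rounding the columns of $a(x)^{1/2}/\tau$ shows that such vectors exist, and exhaustive search finds them in polynomial space. They satisfy $|h\nu_j|\le C\tau<r/2$. For functions on $h\mathbb Z^d\cap\overline{\mathrm D}$, define

$$L_hv(x)=\tau^{-2}\sum_j\big(v(x+h\nu_j)-2v(x)+v(x-h\nu_j)\big).$$

Taylor's formula gives $|L_hu+f|\le C\tau^{1/2}r^{-6}=Cr$. We have $L_h|\cdot|^2\ge1/\Lambda$, and $L_hv\le0$ at a maximum point of $v$ in $\mathrm D_r$. Therefore

$$\max|v|\le\max_{x\notin\mathrm D_r}|v|+C\max_{x\in\mathrm D_r}|L_hv|.$$

Let $f_h$ be $f$ evaluated with error at most $r$. It follows that the system $-L_hu_h=f_h$ in $\mathrm D_r$, $u_h=0$ elsewhere, is uniquely solvable, and that $|u-u_h|\le Cr$.

This system has exponentially many unknowns, and its entries are rational numbers computable in polynomial space. Integer determinants and quotients have uniform circuits of polylogarithmic depth (see [4] for determinants), so they can be computed in space polylogarithmic in the input length [5]. We apply Cramer's rule and recompute each entry whenever it is needed. □

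Assume (a). The digits computed in Proposition 4.6 then have circuits of size $\mathrm{poly}(M+N)$, in which we hardwire the rounded weights.

Let $h=2^{-N}$. On the standard translation invariant simplicial mesh of width $h$, let $\tilde u$ be the piecewise affine function whose nodal values are those of $u$, computed with error $h^2$. Put $r=h^{1/4}$. On simplices inside $\mathrm D_r$ we use the third bound in (2.2). The other simplices have total volume at most $Cr$, and there we use the second bound. This gives

$$\|u-\tilde u\|_{H^1(\mathrm D)}\le Ch(K/r)^3+CKr^{1/2}+Ch\le CK^3h^{1/8}.$$

This is at most $\delta$ for some $N=\mathrm{poly}(M)+O(|\log\delta|)$.

The nodal basis functions are $\varphi(x/h-\nu)$, where $\varphi$ is a fixed DNN supported in $[-1,1]^d$ [13]. Split the nodes into the $4^d$ residue classes of $\nu$ modulo $4$. Split the positive and negative parts of the nodal values into binary digits. After an affine change of variables, each of the resulting sums has the form in Lemma 3.2, with

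$$\chi(\xi)=\varphi(4\xi-(2,\dots,2)),$$

which is supported in $[\frac14,\frac34]^d$. There are $O(N)$ such sums. So $\tilde u$ is exactly a DNN of size $\mathrm{poly}(M+N)$. This proves (b) and completes the proof of Theorem 4.1. □

## 5. Conclusion, Generalization and Further Results

For nondivergence form equations with $d\ge3$ and large fixed ellipticity ratio, Theorem 4.1 leaves two possibilities. Either all DNN data admit exponential expression rates for the solution, or DNNs of polynomial size cannot guarantee any fixed relative gradient error below one. The first alternative holds exactly when $\mathrm{PSPACE}\subset\mathrm{P/poly}$.

**5.1. Dimension, Ellipticity and Norm.** If $d=2$, or if $d=3$ and $\Lambda<2$, the Cordes condition holds and $\|u\|_{H^2(\mathrm D)}\le C\|f\|_{L^2(\mathrm D)}$ [22]. Piecewise affine interpolation then gives $H^1$ accuracy $\delta$ with size $O(\delta^{-d})$, independently of $M$. So (c) is true in these cases, and our lower bound needs both $d\ge3$ and some lower bound on $\Lambda$. We have not determined the least admissible $\Lambda_0$.

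The use of a norm that sees fine scales, as in [14], is also essential. The Krylov–Safonov estimate and the boundary bound in (2.2) give a Hölder bound independent of $M$. Fixed accuracy in $L^\infty$ is therefore attained with bounded size.

**5.2. Other Approximation Formats.** Step 3 in Section 4.2 uses only that $\tilde u\in H^1(\mathrm D)$ has a Lipschitz constant $2^{\mathrm{poly}(n)}$ and can be evaluated to $N$ digits by circuits of size $\mathrm{poly}(n+N)$. The conditional lower bound thus holds for every approximation format with these properties. This includes DNNs with $\tanh$ activation under the same bound on the weights.

**5.3. Divergence Form.** The construction does not transfer to the symmetric divergence form equations of [14]. There the effective matrix is monotone and homogeneous of degree one in the coefficient. Changing the coefficient by a factor between $1/t$ and $t$ changes the effective matrix by no more, however many scales are present. The unlimited amplification obtained by iterating Lemma 4.3 is then impossible.
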